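\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{On accelerated stochastic approximation with multiplicative noise of unknown size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex expectation plus a convex regularizer when the gradient noise grows with the distance to a solution, at some rate $\sigma_L$. Jofr\'e and Thompson reach accuracy $\epsilon$ with $\mathcal O(\epsilon^{-1/2})$ iterations and $\mathcal O(\epsilon^{-2}\ln^2\epsilon^{-1})$ samples. Unless their method is tuned to $\sigma_L$, their bound involves a transient whose length is exponential in $\sigma_L^2$. We give an online method that needs $\mathcal O(\epsilon^{-1/2})$ iterations and $\mathcal O(\epsilon^{-2})$ samples, and that is told neither the smoothness, the noise, nor the distance to a solution. Its error bound is \emph{linear} in $\sigma_L$, up to a power of $\ln\ln\sigma_L$. Lower bounds show that this dependence is optimal, that a doubly logarithmic loss is unavoidable, and that without convexity of the sampled functions the dependence is at least cubic. The theorem also allows the variance to be infinite at every point other than the solution. For sampled gradients with a random Lipschitz constant $\mathsf L$, it identifies the minimax cost of multiplicative noise for every integrable law: with $n$ samples, the cost is $n^{-1}\E\max_{j\le n}\mathsf L(\xi_j)$ per unit of squared distance.
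\end{abstract}

\section{Introduction}

Regularized estimation and simulation optimization both lead to the problem
\begin{equation}\label{eq:problem}
g^*:=\min_{x\in X}\{g(x):=f(x)+\varphi(x)\},\qquad f(x):=\E F(x,\xi).
\end{equation}
Here $X\subset\re^d$ is closed, convex and possibly unbounded, and $\varphi:X\to\re$ is a known lower semicontinuous convex function, extended by $+\infty$ outside $X$. We translate the variables so that the starting point is $0\in X$.

A stochastic approximation (SA) method learns about $f$ through an oracle which, called at $x$, returns $\nabla F(x,\xi)$ for a fresh sample $\xi$. An \emph{iteration} consists of a mini-batch of calls at one point and at most one proximal step. The \emph{oracle complexity} is the total number of calls. Our standing hypothesis is the following.

\begin{assump}\label{as:basic}
The samples are i.i.d. For a.e.\ $\xi$, $F(\cdot,\xi)$ is convex and differentiable on $\re^d$. The gradient $\nabla f=\E\nabla F(\cdot,\xi)$ is $L$-Lipschitz on $\re^d$, with $L>0$. Problem \eqref{eq:problem} has a solution $x^*$ with $\sigma(x^*)\le\sigma_*<\infty$, where $\sigma(x)^2:=\E\|\nabla F(x,\xi)-\nabla f(x)\|^2$.
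\end{assump}

This is the setting of Jofr\'e and Thompson \cite{JT}. They write the regularity conditions on $X$, but also apply them at extrapolated points that may leave $X$, so we state them on $\re^d$. Throughout,
\[
D:=\|x^*\|,\qquad B(x):=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle.
\]

\subsection{Oracle assumptions}

The multiplicative noise condition of \cite{JT} is
\begin{equation}\label{eq:MN}
\sigma(x)\le\sigma(y)+\sigma_L\|x-y\|,\qquad x,y\in X.
\end{equation}
It is motivated there by oracles with a random Lipschitz constant,
\begin{equation}\label{eq:RL}
\|\nabla F(x,\xi)-\nabla F(y,\xi)\|\le\mathsf L(\xi)\|x-y\|,\qquad x,y\in\re^d,
\end{equation}
which satisfy \eqref{eq:MN} when $\E\mathsf L^2<\infty$. We use a weaker condition, in which part of the noise has only a first moment.

\begin{definition}
A number $\kappa>0$ is an \emph{$n$-modulus} of the oracle if there is a jointly measurable splitting $\nabla F(x,\xi)-\nabla f(x)=\zeta_1(x,\xi)+\zeta_2(x,\xi)$ into centered terms such that, for all $x\in X$,
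\[
\E\|\zeta_1(x,\xi)\|^2\le2\sigma_*^2+n\kappa^2\|x-x^*\|^2+n\kappa B(x),\qquad
\E\|\zeta_2(x,\xi)\|\le\kappa\|x-x^*\|.
\]
\end{definition}

Our method uses neither $\kappa$ nor the splitting. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:modulus}
A number $\kappa>0$ is an $n$-modulus in each of the following cases:
\begin{itemize}
\item[(a)] \eqref{eq:MN} holds and $\kappa\ge\sigma_L\sqrt{2/n}$;
\item[(b)] $\sigma(x)^2\le2\sigma_*^2+KB(x)$ on $X$ and $\kappa\ge K/n$;
\item[(c)] \eqref{eq:RL} holds, $\E\mathsf L<\infty$ and $\kappa\ge11\mathcal L_n$, where $\mathcal L_n:=n^{-1}\E\max_{j\le n}\mathsf L(\xi_j)$.
\end{itemize}
Moreover, if $\E\mathsf L^p<\infty$ for some $p\ge1$, then $\mathcal L_n\le(\E\mathsf L^p)^{1/p}n^{1/p-1}$ and $\mathcal L_n=o(n^{1/p-1})$.
\end{lemma}

\begin{example}[Least squares without fourth moments]\label{ex:ls}
Let $X=\re^d$, $\varphi=0$ and $F(x,\xi)=\frac12(\langle a,x-x^*\rangle-\eta)^2$, where $\xi=(a,\eta)$ and $\eta$ is centered, square integrable and independent of $a$. Suppose that $a$ is rotation invariant, with $\E\|a\|^3<\infty$ and $\E\|a\|^4=\infty$. Then $\sigma(x^*)<\infty$, but $\sigma(x)=\infty$ for every $x\ne x^*$, so \eqref{eq:MN} fails. Lemma \ref{lem:modulus}(c) with $\mathsf L=\|a\|^2$ still gives an $n$-modulus of order $n^{-1/3}$.
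\end{example}

\subsection{Related work and contributions}

For a uniformly bounded variance, the optimal accelerated rate is due to Lan \cite{Lan}. Theorem 1 and Corollary 2 of \cite{JT} extend acceleration to \eqref{eq:MN}. With a stepsize of order $1/L$ and batches of size $N_0t^3\ln^2t$, they give an error $\mathcal O(t^{-2})$ after $t$ iterations. The constant depends on the iterates up to a time $t_0$ of order $\exp(c\theta^2)$, where $\theta:=\sigma_L/(L\sqrt{N_0})$. It is explicit only when the parameters are adjusted to $\sigma_L$.

Quadratic growth of the variance has since been studied as the Blum--Gladyshev condition \cite{NO,AMW,FKUH,VAF}. The $\mathcal O(\epsilon^{-2})$ bounds of \cite{NO,AMW,FKUH} are unaccelerated, and their stepsizes or batch sizes use the growth constant. Accelerated bounds in terms of $\sigma(x^*)$ are known when $\mathsf L$ is bounded \cite{WS}, and in case (b) of Lemma \ref{lem:modulus} when $K$ is known \cite{IJLL}. Rodomanov, Jiang and Stich \cite{RJS} adapt to such constants, given the diameter of the feasible set. Accelerated rates under a bound on a $p$-th moment of the noise appear in \cite{Sad,Liu}.

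Two accelerated methods adapt to the problem on unbounded sets. That of \cite{KIHC} needs bounded or sub-Gaussian noise. The expected-error bounds of Ji and Lan \cite{JL} use function values, an almost sure bound on the sample smoothness, and batch sizes computed from known or estimated variances.

These results leave a question (\textsf Q): \emph{what does multiplicative noise cost when neither its size nor the distance to a solution is known?} Our answer is the following.
\begin{quote}
\emph{When the sampled functions are convex, a search radius can be certified with an error that depends on the variance at the solution only. As a result, unknown multiplicative noise costs the same as known multiplicative noise, up to an unavoidable doubly logarithmic factor.}
\end{quote}

(i) \textsf{Upper bound}. Algorithm \ref{alg:main} takes a horizon $T$, a batch size $b$ and a scale $\lambda>0$. Let $n=Tb$, let $\kappa$ be any $n$-modulus, and put
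\begin{equation}\label{eq:Lambda}
\Lambda:=\frac L{T^2}+\kappa,\qquad\ell:=\ln\ln\Big(16+\frac\Lambda\lambda\Big).
\end{equation}
Theorem \ref{thm:main} shows that, once $4^T\lambda\ge L+\kappa$, at most $10T$ iterations produce a point $z$ with
\begin{equation}\label{eq:main}
\E[g(z)-g^*]\le C\Big[(\lambda+\ell^5\Lambda)D^2+(\lambda+\Lambda)\frac{\sigma_*^2}{\lambda^2n}\Big],
\end{equation}
where $C$ is an absolute constant. Under \eqref{eq:MN}, and with $L$ known as in \cite{JT}, the online version (Corollary \ref{cor:online}) uses at most $N_0t^4$ samples in $t$ iterations. For all $t\ge C\ln(2+\theta)$, its expected error is at most
\[
\frac{C(1+\theta)}{t^2}\Big[\big(\ln\ln(16+\theta)\big)^5LD^2+\frac{\sigma_*^2}{LN_0}\Big].
\]
Thus the logarithm in the oracle complexity disappears, the transient becomes logarithmic in $\theta$, and the constant becomes nearly linear in $\theta$. Inequality \eqref{eq:main} also covers an unknown $L$, and oracles such as Example \ref{ex:ls}.

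(ii) \textsf{Lower bounds}. Theorem \ref{thm:lower} shows that, for $\lambda\ge L/T^2$, the term $\lambda D^2$ in \eqref{eq:main} forces all the others, apart from the factor $\ell^5$. This holds under \eqref{eq:MN}, and under \eqref{eq:RL} for each law of $\mathsf L$. The factor $\ell^5$ cannot be replaced by $o(\sqrt\ell)$. In particular, under \eqref{eq:RL} with $\mathcal L_n\le L\le\E\mathsf L$, the dimension-free minimax error is of order
\begin{equation}\label{eq:minimax}
\frac{LD^2}{T^2}+\frac{D^2}n\,\E\max_{j\le n}\mathsf L(\xi_j)+\frac{\sigma_*D}{\sqrt n}.
\end{equation}
Convexity of $F(\cdot,\xi)$ is assumed in \cite{JT}, but its proofs use only convexity of $f$. We show that for a merely unbiased oracle, the dependence on an unknown $\sigma_L$ is at least cubic.

To our knowledge \eqref{eq:main}, its optimality and \eqref{eq:minimax} are new. The difficulty lies in not knowing $D$ and $\kappa$ simultaneously. The logarithm alone can be removed for a fixed horizon, as noted in \cite{JT}. For known $D$, our Proposition \ref{prop:ball} is a modest extension of \cite{RJS,IJLL}.

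We borrow several ideas. The inner iteration is gradient extrapolation \cite{LZ,IJLL}, or equivalently optimistic online-to-batch conversion \cite{Cut,JRGS}. Lawrence et al.\ \cite{LKBCH} first find a radius by regularization and then optimize over a ball; they work with Lipschitz losses and empirical risk minimization. Bisection on a logarithmic grid, guided by a certificate, is due to Carmon and Hinder \cite{CH22}. Our test combines accuracy certificates \cite{NOR} with lower estimates of $D$ in the spirit of \cite{DM}. Asi and Duchi \cite{AD} proved, for convex samples, that stochastic proximal point iterates are stable in terms of the noise at the solution alone. We obtain a comparable stability from one gradient per sample. The lower bounds use rare events and a search argument, as in \cite{AK,CH24}.

Section \ref{sec:prelim} collects the tools, Section \ref{sec:upper} proves the upper bound and Section \ref{sec:lower} proves the lower bounds. Two elementary proofs are left to the Appendix.

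\section{Preliminaries and notation}\label{sec:prelim}

The norm is Euclidean, $a_+:=\max\{a,0\}$, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We use three standard facts. First, smoothness and convexity give
\begin{equation}\label{eq:coco}
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.
\end{equation}
Second, if $\psi$ is convex and $w^+$ minimizes $\psi+\frac\gamma2\|\cdot-w\|^2$, then for all $u$,
\begin{equation}\label{eq:three}
\psi(w^+)-\psi(u)\le\tfrac\gamma2\big(\|u-w\|^2-\|u-w^+\|^2-\|w^+-w\|^2\big).
\end{equation}
Third, optimality of $x^*$ gives
\begin{equation}\label{eq:opt}
\langle\nabla f(x^*),u-x^*\rangle+\varphi(u)-\varphi(x^*)\ge0,\qquad u\in X.
\end{equation}

For $r\ge0$ and $\mu>0$, the losses caused by a ball constraint and by Tikhonov regularization are
\[
\Delta(r):=\min_{\|x\|\le r}g(x)-g^*,\qquad
\Psi(\mu):=\min_x\Big\{g(x)+\frac\mu2\|x\|^2\Big\}-g^*.
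\]
Let $x_\mu$ attain the second minimum, and put $R_\mu:=\|x_\mu\|$ and $s_\mu:=\mu R_\mu$.

\begin{lemma}\label{lem:tik}
For $u\in X$ and $0<\mu'\le\mu$:
\begin{itemize}
\item[(a)] $B(u)\le g(u)-g^*$ and $B(0)\le2B(u)+L\|u\|^2$;
\item[(b)] $R_\mu\le R_{\mu'}\le D$, $\Psi(\mu)\le\mu D^2/2$ and $\Psi(4\mu)\le4\Psi(\mu)$;
\item[(c)] $\Psi(\mu)\le s_\mu D$ and $\Psi(\mu)-\Psi(\mu')\le s_\mu R_{\mu'}$.
\end{itemize}
\end{lemma}

The proof is in the Appendix.

\begin{lemma}[Error of a mini-batch]\label{lem:batch}
Let $\kappa$ be an $mb$-modulus. The error of an average of $b$ sampled gradients at $y\in X$ is a sum $\epsilon_1+\epsilon_2$ of centered vectors with
\[
\E\|\epsilon_1\|^2\le m\Big[\frac{2\sigma_*^2}{mb}+\kappa^2\|y-x^*\|^2+\kappa B(y)\Big],\qquad
\E\|\epsilon_2\|\le\kappa\|y-x^*\|.
\]
\end{lemma}
\begin{proof}
Average $\zeta_1$ and $\zeta_2$ separately. Use orthogonality for the first average and the triangle inequality for the second.
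\end{proof}

\begin{lemma}[Dubins and Savage \cite{DS}]\label{lem:DS}
Let $N$ be a finite sum of square integrable martingale differences, and let $V$ be the sum of their conditional variances. Then $\Prob(N\ge x+yV)\le1/(1+xy)$ for all $x,y>0$.
\end{lemma}

\section{Smooth convex optimization with unknown multiplicative noise}\label{sec:upper}

The basic routine minimizes $\Phi:=f+h$, where $h$ is $\varphi$ plus either a Tikhonov term or the indicator of a ball.

\begin{algorithm}[H]
\caption{Stochastic gradient extrapolation}\label{alg:inner}
\begin{algorithmic}[1]
\STATE INITIALIZATION: $y^0=w^0=v^0=0$. For every $t\ge0$, $G^t$ denotes the average of $b$ fresh sampled gradients at $y^t$.
\STATE ITERATIVE STEP $t\ge1$: given $\gamma_t>0$, compute
\begin{align*}
w^t&:=\argmin_w\Big\{\langle tG^{t-1}+v^{t-1},w\rangle+th(w)+\frac{\gamma_t}2\|w-w^{t-1}\|^2\Big\},\\
y^t&:=\frac{t-1}{t+1}y^{t-1}+\frac2{t+1}w^t,\qquad v^t:=t(G^t-G^{t-1}).
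\end{align*}
\end{algorithmic}
\end{algorithm}

A \emph{trial} with parameters $(\mu,m)$ performs $2m$ steps of Algorithm \ref{alg:inner} with $h=\varphi+\frac\mu2\|\cdot\|^2$ and $\gamma_t\equiv\gamma:=\mu m^2/100$. It proposes the radius $r:=2\|y^m\|$. Put $S:=\sum_{t=m+1}^{2m}t\ge m^2$ and $\omega_t:=t/S\le2/m$, and define
\[
\mathcal C(u):=\sum_{t=m+1}^{2m}\omega_t\big[\langle G^t,y^t-u\rangle+\varphi(y^t)-\varphi(u)\big].
\]
The trial is \emph{accepted} if
\begin{equation}\label{eq:test}
\max_{m<t\le2m}\|y^t\|\le r\qquad\text{and}\qquad
\min_{u\in X}\Big\{\|u\|^2-\frac2\mu\mathcal C(u)\Big\}\ge\frac{r^2}{25},
\end{equation}
and \emph{rejected} otherwise. The minimum in \eqref{eq:test} costs one proximal step.

\begin{algorithm}[H]
\caption{Accelerated SA with a certified radius}\label{alg:main}
\begin{algorithmic}[1]
\STATE INITIALIZATION: given integers $T\ge2$, $b\ge1$ and a real $\lambda>0$, put $n:=Tb$ and $\mu_k:=4^k\lambda$. For $i=1,2$, average $n$ fresh gradients at $0$ to obtain $\bar G^i$, and compute
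\[
\bar u^i:=\argmin_u\big\{\langle\bar G^i,u\rangle+\varphi(u)+\tfrac{\mu_T}2\|u\|^2\big\}.
\]
Set $\mathsf R:=r_0:=\min_i\|\bar u^i\|$, $\lo:=0$ and $\hi:=T$.
\STATE SEARCH: for $j=1,2,\dots$, while $\hi-\lo>1$, put $k:=\min\{2\,\lo+1,\lfloor(\lo+\hi)/2\rfloor\}$ and run a trial with parameters $(\mu_k,\lceil T/j^2\rceil)$. If it is accepted with radius $r$, set $\hi:=k$ and $\mathsf R:=r$. Otherwise set $\lo:=k$.
\STATE OUTPUT: if $\mathsf R=0$, return $z:=0$. Otherwise perform $T$ steps of Algorithm \ref{alg:inner}, with $h$ equal to $\varphi$ plus the indicator of $\{\|x\|\le\mathsf R\}$ and $\gamma_t:=\lambda+\mathsf R^{-1}(\sum_{i<t}\|v^i\|^2)^{1/2}$. Return $z:=y^T$.
\end{algorithmic}
\end{algorithm}

\subsection{Derivation of error bounds}

For Algorithm \ref{alg:inner}, put $A_t:=t(t+1)/2$, $\epsilon^t:=G^t-\nabla f(y^t)$ and $\beta^0:=0$. For $t\ge1$, define
\begin{gather*}
p^t:=t[\nabla f(y^t)-\nabla f(y^{t-1})],\qquad
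\beta^t:=p^t-t\epsilon^{t-1}=v^t-t\epsilon^t,\\
c_t(u):=\langle\nabla f(y^t),y^t-u\rangle+h(y^t)-h(u)\ \ge\ \Phi(y^t)-\Phi(u).
\end{gather*}
The points $w^t$ and $y^t$ are determined before the batch for $G^t$ is drawn. Lemma \ref{lem:batch} therefore applies, conditionally on the past, and gives $\epsilon^t=\epsilon_1^t+\epsilon_2^t$.

\begin{proposition}\label{prop:step}
Put $\pi_1:=\frac18(L-4\gamma_1)_+\|w^1\|^2$ and $\pi_t:=0$ for $t\ge2$. For all $t\ge1$ and all $u$ with $h(u)<\infty$,
\begin{equation}\label{eq:step}
\begin{split}
&A_{t-1}[\Phi(y^t)-\Phi(y^{t-1})]+tc_t(u)+\frac{\|p^t\|^2}{8L}\\
&\quad\le\frac{\gamma_t}2\big(\|u-w^{t-1}\|^2-\|u-w^t\|^2\big)
+\langle\beta^t,w^t-u\rangle-\langle\beta^{t-1},w^{t-1}-u\rangle\\
&\qquad+(t-1)\langle\epsilon^{t-1},u-w^{t-1}\rangle+\frac{\|v^{t-1}\|^2}{2\gamma_t}+\pi_t.
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
Since $tG^{t-1}=t\nabla f(y^t)-\beta^t$, inequality \eqref{eq:three} gives
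\begin{multline}\label{eq:prox}
t[\langle\nabla f(y^t),w^t-u\rangle+h(w^t)-h(u)]\le\langle\beta^t-v^{t-1},w^t-u\rangle\\
+\tfrac{\gamma_t}2\big(\|u-w^{t-1}\|^2-\|u-w^t\|^2-\|w^t-w^{t-1}\|^2\big).
\end{multline}
For $t=1$ we have $y^1=w^1$, $v^0=0$ and $\|p^1\|\le L\|w^1\|$, and the claim follows.

Let $t\ge2$. Young's inequality yields
\[
-\langle v^{t-1},w^t-u\rangle-\tfrac{\gamma_t}2\|w^t-w^{t-1}\|^2
\le-\langle v^{t-1},w^{t-1}-u\rangle+\frac{\|v^{t-1}\|^2}{2\gamma_t}.
\]
Because $v^{t-1}=\beta^{t-1}+(t-1)\epsilon^{t-1}$, the right side of \eqref{eq:prox} is at most the right side of \eqref{eq:step}. Next, $A_ty^t=A_{t-1}y^{t-1}+tw^t$ and $A_{t-1}\ge t^2/4$. Hence \eqref{eq:coco} and convexity of $h$ give
\begin{align*}
A_{t-1}[f(y^t)-f(y^{t-1})]+\frac{\|p^t\|^2}{8L}&\le t\langle\nabla f(y^t),w^t-y^t\rangle,\\
A_{t-1}[h(y^t)-h(y^{t-1})]&\le t[h(w^t)-h(y^t)].
\end{align*}
Adding $tc_t(u)$ to the sum of these inequalities bounds the left side of \eqref{eq:step} by the left side of \eqref{eq:prox}.
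\end{proof}

Let $\bar x$ minimize $\Phi$, and define $\delta_t:=\Phi(y^t)-\Phi(\bar x)\ge0$ and
\[
P_t^2:=\sum_{i=1}^t\|p^i\|^2,\qquad
Q_t^2:=\sum_{i=0}^t(i+1)^2\|\epsilon^i\|^2,\qquad
M_t:=\sum_{i=1}^ti\langle\epsilon^i,\bar x-w^i\rangle.
\]
Since $v^i=p^i+i(\epsilon^i-\epsilon^{i-1})$, the triangle inequality gives
\begin{equation}\label{eq:PQ}
\|\beta^t\|\le P_t+Q_{t-1},\qquad\Big(\sum_{i<t}\|v^i\|^2\Big)^{1/2}\le P_t+2Q_{t-1}.
\end{equation}
Summing \eqref{eq:step} at $u=\bar x$, and using $c_i(\bar x)\ge\delta_i$, we obtain
\begin{equation}\label{eq:sum}
\begin{split}
A_t\delta_t+\frac{P_t^2}{8L}\le{}&\sum_{i=1}^t\frac{\gamma_i}2\big(\|\bar x-w^{i-1}\|^2-\|\bar x-w^i\|^2\big)\\
&+\langle\beta^t,w^t-\bar x\rangle+M_{t-1}+\sum_{i<t}\frac{\|v^i\|^2}{2\gamma_{i+1}}+\pi_1.
\end{split}
\end{equation}

\begin{proposition}[Error for a given radius]\label{prop:ball}
Let $\kappa$ be an $n$-modulus and let $\Lambda$ be as in \eqref{eq:Lambda}. For a fixed value $\mathsf R=R$, step 3 of Algorithm \ref{alg:main} satisfies
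\[
\E[g(z)-g^*]\lesssim\Delta(R)+(\lambda+\Lambda)(R^2+D^2)+\sigma_*R/\sqrt n.
\]
\end{proposition}
\begin{proof}
The case $R=0$ is immediate, so let $R>0$. The sequence $\gamma_t$ is nondecreasing and the ball has diameter $2R$, so the first sum in \eqref{eq:sum} is at most $2\gamma_tR^2$. The inequality $\sum_ia_i(a_1+\dots+a_i)^{-1/2}\le2(\sum_ia_i)^{1/2}$, valid for $a_i\ge0$, bounds the last sum by $R(\sum_{i<t}\|v^i\|^2)^{1/2}$. Using \eqref{eq:PQ} and $5RP_t-P_t^2/(8L)\le50LR^2$, we get
\[
A_t\delta_t\le(2\lambda+51L)R^2+8RQ_T+M_{t-1},\qquad1\le t\le T.
\]
By Lemma \ref{lem:batch}, $Q_T$ and $M_{t-1}$ are integrable and $\E M_{t-1}=0$. Therefore
\begin{equation}\label{eq:Omega}
\Omega:=\max_{1\le t\le T}A_t\E\delta_t\le(2\lambda+51L)R^2+8R\,\E Q_T<\infty.
\end{equation}

Lemma \ref{lem:tik}(a) gives $B(y^t)\le\delta_t+\Delta(R)$ and $B(0)\le2\Delta(R)+LR^2$. Hence, for $0\le t\le T$,
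\[
(t+1)^2\,\E B(y^t)\lesssim\Omega':=\Omega+T^2\Delta(R)+LR^2.
\]
Lemma \ref{lem:batch} with $m=T$ now gives
\begin{align*}
\E Q_T&\le\Big(\sum_{t=0}^T(t+1)^2\E\|\epsilon_1^t\|^2\Big)^{1/2}+\sum_{t=0}^T(t+1)\E\|\epsilon_2^t\|\\
&\lesssim T^2\big[\sigma_*/\sqrt n+\kappa(R+D)\big]+T\sqrt{\kappa\Omega'}.
\end{align*}
Insert this in \eqref{eq:Omega} and use $CRT\sqrt{\kappa\Omega'}\le\frac12\Omega'+\frac12C^2T^2\kappa R^2$. After absorbing $\Omega/2$,
\[
\Omega\lesssim(\lambda+L)R^2+T^2\big[\Delta(R)+\sigma_*R/\sqrt n+\kappa(R^2+D^2)\big].
\]
The claim follows from $\E[g(z)-g^*]\le\Delta(R)+2\Omega/T^2$.
\end{proof}

It remains to bound $\E\mathsf R^2$ and $\E\Delta(\mathsf R)$.

\subsection{$\mathsf L^2$-boundedness and accuracy of the radius}

The next three propositions concern a single trial with parameters $(\mu,m)$. The first rests on convexity of the samples, and it assumes no bound on the noise away from $x^*$.

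\begin{proposition}[Accepted radii are not too large]\label{prop:safe}
There is a random variable $Z\ge0$ with $\E Z^2\le2\sigma_*^2/(mb)$ such that acceptance implies $r\le10D+80Z/\mu$.
\end{proposition}
\begin{proof}
Let $G_*^t$ be the average of the gradients at $x^*$ of the samples that form $G^t$. It appears only in the analysis. Put $Z:=0$ if $r+D=0$, and otherwise
\[
Z:=\Big|\sum_{t=m+1}^{2m}\omega_t\one\{\|y^t\|\le r\}\Big\langle G_*^t-\nabla f(x^*),\frac{y^t-x^*}{r+D}\Big\rangle\Big|.
\]
The radius $r$ is known before these batches are drawn, so the summands are martingale differences. Thus $\E Z^2\le\sum_t\omega_t^2\sigma_*^2/b\le2\sigma_*^2/(mb)$.

Convexity of each sampled function gives $\langle G^t-G_*^t,y^t-x^*\rangle\ge0$. Together with \eqref{eq:opt}, this shows that, on acceptance,
\[
\mathcal C(x^*)\ge\sum_t\omega_t\langle G_*^t-\nabla f(x^*),y^t-x^*\rangle\ge-(r+D)Z.
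\]
Taking $u=x^*$ in \eqref{eq:test} yields $r^2/25\le D^2+2(r+D)Z/\mu$. If $r>10D$, then $0.03r^2\le2.2rZ/\mu$, and so $r\le80Z/\mu$.
\end{proof}

In the next two propositions $\kappa$ is an $mb$-modulus, and we write
\[
R:=R_\mu,\qquad s:=s_\mu,\qquad
\bar\nu:=\frac{\sigma_*}{\sqrt{mb}}+\Big(\kappa+\frac L{m^2}\Big)D.
\]

\begin{proposition}[Rejections are unlikely when $s$ is large]\label{prop:reject}
We have $s\,\Prob(\text{rejection})\lesssim\bar\nu$.
\end{proposition}
\begin{proof}
If $\gamma<48L$, then $s\le\mu D\le4800LD/m^2$ and there is nothing to prove. We may therefore assume that $\gamma\ge48L$ and $R>0$.

\emph{Step 1: localization.} Here $\bar x=x_\mu$ and $\pi_1=0$. In \eqref{eq:sum}, use $\langle\beta^t,w^t-x_\mu\rangle\le\|\beta^t\|^2/\gamma+\frac\gamma4\|w^t-x_\mu\|^2$, then \eqref{eq:PQ}, and finally $1/(8L)\ge6/\gamma$. This gives
\begin{equation}\label{eq:loc}
A_t\delta_t+\frac\gamma4\|w^t-x_\mu\|^2+\frac{3P_t^2}\gamma\le\frac\gamma2R^2+\frac{6Q_{t-1}^2}\gamma+M_{t-1}.
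\end{equation}
Let $I_t$ be the indicator of the event that $\|w^i-x_\mu\|\le2R$ and $A_i\delta_i\le\gamma R^2$ for all $0\le i\le t$. Then $I_0=1$, and $I_t$ is determined before $G^t$ is drawn. Put $Y_t:=\sum_{i=1}^ti\langle\epsilon^i,y^i-x_\mu\rangle$. Let $\tilde Q,\tilde M,\tilde Y$ be defined like $Q,M,Y$, with $I_i\epsilon^i$ in place of $\epsilon^i$, and set
\[
\mathcal E:=\Big\{\tilde Q_{2m}\le\frac{\gamma R}5,\quad
\max_{t\le2m}|\tilde M_t|\le\frac{\gamma R^2}4,\quad
\max_{t\le2m}|\tilde Y_t|\le\frac{\gamma R^2}4\Big\}.
\]
On $\mathcal E$, if $I_{t-1}=1$, then the right side of \eqref{eq:loc} is at most $\gamma R^2$, and hence $I_t=1$. By induction $I_{2m}=1$ on $\mathcal E$, so the tildes may be dropped there. Moreover $P_{2m}\le\gamma R/\sqrt3$, and \eqref{eq:PQ} gives
\begin{equation}\label{eq:small}
\max_{t\le2m}\|\beta^t\|\le\gamma R,\qquad\sum_{i<2m}\|v^i\|^2\le\gamma^2R^2\qquad\text{on }\mathcal E.
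\end{equation}

\emph{Step 2: the trial is accepted on $\mathcal E$.} For $m\le t\le2m$, strong convexity gives $\|y^t-x_\mu\|^2\le2\gamma R^2/(\mu A_t)\le R^2/25$. Thus $0.8R\le\|y^t\|\le1.2R$ and $1.6R\le r\le2.4R$, which proves the first condition in \eqref{eq:test}.

For the second condition, consider the $\mu$-strongly concave function
\[
\Gamma(u):=\sum_{t=m+1}^{2m}\omega_t\big[c_t(u)+\langle\epsilon^t,y^t-u\rangle\big]
=\mathcal C(u)+\frac\mu2\Big(\sum_{t=m+1}^{2m}\omega_t\|y^t\|^2-\|u\|^2\Big).
\]
Summing \eqref{eq:step} over $m<t\le2m$ gives
\begin{align*}
S\,\Gamma(u)\le{}&\Big[A_m\delta_m+\sum_{t=m+1}^{2m-1}t\delta_t\Big]+\frac\gamma2\|u-w^m\|^2\\
&+\big[\langle\beta^{2m},w^{2m}-u\rangle-\langle\beta^m,w^m-u\rangle\big]+\sum_{t=m}^{2m-1}\frac{\|v^t\|^2}{2\gamma}\\
&+\big[Y_{2m}-Y_m+M_{2m-1}-M_{m-1}\big]+\langle m\epsilon^m-2m\epsilon^{2m},u-x_\mu\rangle.
\end{align*}
Write $\varrho:=\|u-x_\mu\|$. By \eqref{eq:small}, the definition of $\mathcal E$ and $t\delta_t\le2\gamma R^2/(t+1)$, the six terms are at most $\gamma$ times
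\[
3R^2,\qquad\tfrac12(\varrho+2R)^2,\qquad2R(\varrho+2R),\qquad\tfrac12R^2,\qquad R^2,\qquad R\varrho,
\]
respectively. Since $\gamma/S\le\mu/100$, we get $\Gamma(u)\le\frac\mu{100}(13R^2+3\varrho^2)$. Also $c_t(x_\mu)\ge0$, so $\Gamma(x_\mu)\ge(Y_{2m}-Y_m)/S\ge-\mu R^2/100$.

At the maximizer of $\Gamma$, strong concavity now gives $\frac12\varrho^2\le\frac1{100}(14R^2+3\varrho^2)$. Hence $\varrho\le R$ there, and $\max\Gamma\le0.16\mu R^2$. The minimum in \eqref{eq:test} therefore equals
\[
\sum_t\omega_t\|y^t\|^2-\frac2\mu\max\Gamma\ge(0.64-0.32)R^2\ge\frac{r^2}{25}.
\]

\emph{Step 3: the probability of $\mathcal E$.} Suppose $I_t=1$. As $y^t$ is a convex combination of $w^0,\dots,w^t$, we have $\|y^t-x_\mu\|\le2R$ and $\|y^t-x^*\|\le4D$. Lemma \ref{lem:tik} gives $B(y^t)\le\delta_t+\Psi(\mu)\le\delta_t+sD$, and also $B(0)\le2sD+\gamma R^2$. Consequently $(t+1)^2B(y^t)\lesssim m^2sD$ for $0\le t\le2m$. By Lemma \ref{lem:batch} and $\kappa D\le\bar\nu$,
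\[
V_1:=\sum_{t=0}^{2m}(t+1)^2\E[I_t\|\epsilon_1^t\|^2]\lesssim m^4(\bar\nu^2+\bar\nu s),\qquad
V_2:=\sum_{t=0}^{2m}(t+1)\E[I_t\|\epsilon_2^t\|]\lesssim m^2\bar\nu.
\]
Split each of $\tilde Q,\tilde M,\tilde Y$ according to $\epsilon^t=\epsilon_1^t+\epsilon_2^t$, using the triangle inequality. The first parts have second moments at most $V_1$, $4R^2V_1$ and $4R^2V_1$, and the latter two are martingales. The maximal absolute values of the second parts have means at most $V_2$, $2RV_2$ and $2RV_2$. Since $\gamma R=m^2s/100$, the inequalities of Markov and Kolmogorov give
\[
\Prob(\mathcal E^c)\lesssim\frac{V_1}{(\gamma R)^2}+\frac{V_2}{\gamma R}\lesssim\frac{\bar\nu^2}{s^2}+\frac{\bar\nu}s.
\]
A probability is at most one, so $\Prob(\mathcal E^c)\lesssim\bar\nu/s$.
\end{proof}

\begin{proposition}[Accepted radii are not too small]\label{prop:accept}
We have $\E\big[\one\{\text{acceptance}\}\,(\Delta(r)-2\Psi(\mu))_+\big]\lesssim\bar\nu R$.
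\end{proposition}
\begin{proof}
Condition on the batches $0,\dots,m$, which fixes $r$. We may assume that $\Delta:=\Delta(r)>2\Psi(\mu)$. Since $\Delta(R)\le\Psi(\mu)$, this forces $r<R\le D$. Define
\[
H:=\sum_{t=m+1}^{2m}\omega_t[g(y^t)-g^*],\qquad
N:=\sum_{t=m+1}^{2m}\omega_t\one\{\|y^t\|\le r\}\langle\epsilon^t,x_\mu-y^t\rangle.
\]
Suppose the trial is accepted. Then $H\ge\Delta$. Taking $u=x_\mu$ in \eqref{eq:test} and using convexity of $f$, we get
\[
\tfrac\mu2R^2\ge\mathcal C(x_\mu)\ge H+g^*-g(x_\mu)-N.
\]
Hence $N\ge H-\Psi(\mu)\ge H/2$.

Split $N=N_1+N_2$ as in Lemma \ref{lem:batch}. Then $\E|N_2|\le4\kappa DR\le4\bar\nu R$. The sum $V$ of the conditional variances of the terms of $N_1$ satisfies $V\le8R^2(4\bar\nu^2+\kappa H)$, by $\omega_t\le2/m$ and Lemma \ref{lem:tik}(a). On acceptance, therefore,
\[
V\le\vartheta H,\qquad\vartheta:=32R^2(\bar\nu^2/\Delta+\kappa).
\]
So acceptance implies either $|N_2|\ge\Delta/4$ or $N_1\ge H/4\ge\Delta/8+V/(8\vartheta)$. Markov's inequality, Lemma \ref{lem:DS} and $\kappa R\le\bar\nu$ give
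\[
\Prob(\text{acceptance})\le\frac{16\bar\nu R}\Delta+\frac{64\vartheta}\Delta
\lesssim\frac{\bar\nu R}\Delta+\Big(\frac{\bar\nu R}\Delta\Big)^2.
\]
As before, this yields $\Delta\,\Prob(\text{acceptance})\lesssim\bar\nu R$. Now average over the conditioning.
\end{proof}

We return to Algorithm \ref{alg:main}. Given an $n$-modulus $\kappa$, recall \eqref{eq:Lambda} and put
\[
\rho:=D+\frac{\sigma_*}{\lambda\sqrt n},\qquad\nu:=\frac{\sigma_*}{\sqrt n}+\Lambda D.
\]

\begin{proposition}\label{prop:radius}
If $\mu_T\ge L+\kappa$, the radius at the end of the search satisfies
\[
\E\mathsf R^2\lesssim\rho^2,\qquad\E\Delta(\mathsf R)\lesssim\lambda\rho^2+\ell^5\nu D.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the initial radius.} Let $\eta_i:=\|\bar G^i-\nabla f(0)\|$. Since $\mu_T\ge L$, smoothness, convexity and \eqref{eq:three} give
\begin{equation}\label{eq:init}
g(\bar u^i)\le g(u)+\tfrac{\mu_T}2\|u\|^2-\tfrac{\mu_T}2\|u-\bar u^i\|^2+\eta_i\|u-\bar u^i\|,\qquad u\in X.
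\end{equation}
By Lemma \ref{lem:tik}, applied at $x_{\mu_T}$, we have $B(0)\le2\Psi(\mu_T)\le\mu_TD^2$. Lemma \ref{lem:batch} for a batch of size $n$ then gives
\[
\E\eta_i\le2\nu+\sqrt{2\kappa\Psi(\mu_T)}\le3\mu_T\rho.
\]
Taking $u=x^*$ in \eqref{eq:init} yields $\|\bar u^i-x^*\|\le D+2\eta_i/\mu_T$. Hence $r_0\le2D+2\sqrt{\eta_1\eta_2}/\mu_T$. If $r_0\ge D$, then $\Delta(r_0)=0$. Otherwise, \eqref{eq:init} at $u=x_{\mu_T}$ gives $\Delta(r_0)\le\Psi(\mu_T)+2D(\eta_1+\eta_2)$. Using the independence of $\eta_1,\eta_2$ and Young's inequality, we obtain
\begin{equation}\label{eq:r0}
\E r_0^2\lesssim\rho^2,\qquad\E\Delta(r_0)\lesssim\Psi(\mu_T)+\nu D.
\end{equation}

\emph{Step 2: late trials have large indices.} If trial $j$ takes place, let $\lo_j$ be the value of $\lo$ just before it, $k_j$ its index and $r_j$ its radius. We claim that
\begin{equation}\label{eq:aj}
k_j\ge\lo_j+1\ge a_j:=2^{(j-1)/2}.
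\end{equation}
Let $i\ge0$ be maximal such that each of the first $i$ trials uses $k=2\,\lo+1$ and is rejected. For $j\le i+1$ we have $\lo_j+1=2^{j-1}$, as required.

Trial $i+1$, if it occurs, is either accepted with $k=2\,\lo+1$, or uses a midpoint $k\le2\,\lo$. In both cases it leaves $\hi-\lo\le2^i\le\lo+1$. All later trials therefore use midpoints, and there are at most $i$ of them. For these trials $j\le2i+1$ and $\lo_j+1\ge2^i$, which proves \eqref{eq:aj}.

\emph{Step 3: the second moment.} Apply Proposition \ref{prop:safe} to each trial, conditionally on the past. Trial $j$ has $mb\ge n/j^2$, so \eqref{eq:r0} and \eqref{eq:aj} give
\[
\E\mathsf R^2\lesssim\E r_0^2+D^2+\sum_{j\ge1}\frac{j^2\sigma_*^2}{n\lambda^216^{a_j}}\lesssim\rho^2.
\]

\emph{Step 4: the loss $\Delta(\mathsf R)$.} Because $mb\ge n/j^2$ in trial $j$, the definition shows that $j^2\kappa$ is an $mb$-modulus. With this choice, $\bar\nu\le j^4\nu$. Define
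\[
U_j:=R_{\mu_{\lo_j}},\qquad W_j:=s_{\mu_{k_j}}\one\{\text{trial $j$ is rejected}\},
\]
both equal to zero if trial $j$ does not take place. The variable $U_j$ is known before trial $j$. By Proposition \ref{prop:reject}, the conditional mean of $W_j$ is $\lesssim j^4\nu$.

Let $\lo$ and $\hi=\lo+1$ now denote the final indices. Only rejections change $\lo$, so Lemma \ref{lem:tik}(b),(c) gives
\[
\Psi(\mu_{\hi})\le4\Psi(\mu_{\lo})\le2\lambda D^2+4\sum_jW_jU_j.
\]
Thus $\E\Psi(\mu_{\hi})\lesssim\lambda D^2+\Sigma$, where $\Sigma:=\nu\sum_jj^4\,\E U_j$.

If $\hi=T$, then $\mathsf R=r_0$. This event is independent of $r_0$, so \eqref{eq:r0} gives
\[
\E[\one\{\hi=T\}\Delta(\mathsf R)]\lesssim\E\Psi(\mu_{\hi})+\nu D.
\]
If $\hi<T$, then $\mathsf R$ comes from the accepted trial with index $\hi$, and
\[
\Delta(\mathsf R)\le2\Psi(\mu_{\hi})+\sum_j\one\{\text{trial $j$ is accepted}\}\big(\Delta(r_j)-2\Psi(\mu_{k_j})\big)_+.
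\]
By Proposition \ref{prop:accept} and $R_{\mu_{k_j}}\le U_j$, the last sum has mean $\lesssim\Sigma$. Altogether,
\begin{equation}\label{eq:Sigma}
\E\Delta(\mathsf R)\lesssim\lambda D^2+\nu D+\Sigma.
\end{equation}

We always have $U_j\le D$. For $j\ge2$, \eqref{eq:aj} shows that $\lo_j\ge1$, so $\lo_j$ is the index of an earlier rejected trial. Hence
\[
U_j\le\frac{\sum_{i<j}W_i}{4^{a_j-1}\lambda},\qquad\E U_j\lesssim\frac{j^5\nu}{4^{a_j}\lambda}.
\]
Put $\chi:=1+\Lambda/\lambda$, so that $\nu\le\chi\lambda\rho$. Let $J\ge1$ be the least integer with $2^{a_J}\ge\chi^2$. Then $J\lesssim\ell$, and
\[
\Sigma\lesssim J^5\nu D+\frac{\nu^2}{\lambda\chi^2}\sum_{j>J}j^92^{-a_j}\lesssim\ell^5\nu D+\lambda\rho^2.
\]
Insert this in \eqref{eq:Sigma}.
\end{proof}

\subsection{Convergence rate and oracle complexity}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:basic} hold. Algorithm \ref{alg:main} uses at most $10T$ iterations with batch size $b$. For every $n$-modulus $\kappa$ such that $4^T\lambda\ge L+\kappa$, its output satisfies
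\[
\E[g(z)-g^*]\lesssim(\lambda+\ell^5\Lambda)D^2+(\lambda+\Lambda)\frac{\sigma_*^2}{\lambda^2n},\qquad
\E\|z\|^2\lesssim D^2+\frac{\sigma_*^2}{\lambda^2n},
\]
where $n=Tb$, $\Lambda=L/T^2+\kappa$ and $\ell=\ln\ln(16+\Lambda/\lambda)$.
\end{theorem}
\begin{proof}
The initialization uses $2T$ batches and the output step at most $T+1$. There are at most $T-1$ trials, and trial $j$ uses at most $2T/j^2+3$ batches. The total is at most $10T$.

Apply Proposition \ref{prop:ball} conditionally on $\mathsf R$, and then Proposition \ref{prop:radius}. Since $\sigma_*/\sqrt n\le\lambda\rho$, we get
\[
\E[g(z)-g^*]\lesssim(\lambda+\Lambda)\rho^2+\ell^5\nu D.
\]
Now $\nu D\le\lambda\rho^2+\Lambda D^2$ and $\ell^5\lambda\lesssim\lambda+\Lambda$, which proves the first bound. The second follows from $\|z\|\le\mathsf R$.
\end{proof}

To remove the horizon, fix any $L_0>0$ and $N_0\in\mathbb N$. Run Algorithm \ref{alg:main} for $T=2,4,8,\dots$ with $b=N_0T^3$ and $\lambda=L_0/T^2$, allotting $10T$ iterations to each run. Let $z^t$ be the output of the last run completed within $t$ iterations.

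\begin{corollary}\label{cor:online}
Suppose that Assumption \ref{as:basic} and \eqref{eq:MN} hold, and put $\bar L:=L+\sigma_L/\sqrt{N_0}$. There is an absolute constant $C$ such that, for all $t\ge C\ln(2+\bar L/L_0)$, the first $t$ iterations use at most $N_0t^4$ samples and
\[
t^2\,\E[g(z^t)-g^*]\lesssim(L_0+\bar L)\Big[\big(\ln\ln(16+\bar L/L_0)\big)^5D^2+\frac{\sigma_*^2}{L_0^2N_0}\Big].
\]
In particular, accuracy $\epsilon$ is reached with $\mathcal O(\epsilon^{-1/2})$ iterations and $\mathcal O(\epsilon^{-2})$ oracle calls. If \eqref{eq:RL} holds with $\E\mathsf L^2<\infty$, then the upper limit of the left side, as $t\to\infty$, obeys the same bound with $\bar L=L$.
\end{corollary}
\begin{proof}
The run with horizon $T$ ends at iteration $20(T-1)$. For $t\ge20$, the last completed run therefore has $t/40<T\le t/10$, and at most $tN_0(2T)^3\le N_0t^4$ samples have been drawn.

In that run $n=N_0T^4$ and $\lambda^2n=L_0^2N_0$. Lemma \ref{lem:modulus}(a) provides a modulus with $L+\kappa\le2\bar L$ and $\Lambda\le2\bar L/T^2$. The condition $4^TL_0/T^2\ge2\bar L$ holds for the stated $t$, so Theorem \ref{thm:main} applies. For the last claim, Lemma \ref{lem:modulus}(c) provides moduli $\kappa=o(n^{-1/2})=o(T^{-2})$.
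\end{proof}

\begin{corollary}\label{cor:tuned}
Let $D>0$ and let $\kappa$ be an $n$-modulus. The choice $\lambda=\Lambda+\sigma_*/(D\sqrt n)$ gives
\[
\E[g(z)-g^*]\lesssim\frac{LD^2}{T^2}+\kappa D^2+\frac{\sigma_*D}{\sqrt n}.
\]
Under \eqref{eq:RL} with $\E\mathsf L<\infty$, this is the bound \eqref{eq:minimax}.
\end{corollary}
\begin{proof}
Here $\Lambda\le\lambda$, $\ell\lesssim1$ and $4^T\lambda\ge T^2\Lambda\ge L+\kappa$. Apply Theorem \ref{thm:main} and Lemma \ref{lem:modulus}(c).
\end{proof}

\begin{remark}[Constants and implementation]
In Corollary \ref{cor:online} the doubly logarithmic factor does not depend on $\epsilon$, and it is an absolute constant when $L_0\ge\bar L$. Our absolute constants are large and have not been optimized. The method of \cite{JT} is simpler: it has a single loop and outputs a proximal point, whereas ours outputs an average. Our last stage also restricts the proximal step to a ball. This amounts to a scalar search over a Lagrange multiplier and needs no oracle calls; see \cite[Section 2]{RJS}.
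\end{remark}

\section{Lower bounds under multiplicative noise}\label{sec:lower}

Here a \emph{method} is any randomized procedure that knows $X$ and $\varphi$, makes at most $n$ oracle calls at points of $X$, and returns $z\in X$. Its \emph{error} is $\E[g(z)-g^*]$. We call it \emph{$\lambda$-efficient} if its error is at most $\lambda D^2$ whenever $f$ is linear and the oracle is exact. For such problems $\sigma_*=0$, and $L$ and $\kappa$ can be taken arbitrarily small. Hence Algorithm \ref{alg:main} is $C\lambda$-efficient.

\begin{theorem}\label{thm:lower}
Fix $n\ge1$, positive numbers $\lambda,\sigma_*,D,\sigma_L$, and an integrable law on $[0,\infty)$. Let $\mathcal P$ be the class of one-dimensional problems that satisfy Assumption \ref{as:basic} and \eqref{eq:RL}, with $\mathsf L$ having this law, $|x^*|\le D$, and $\nabla f$ being $\mathcal L_n$-Lipschitz.
\begin{itemize}
\item[(a)] Every method has error $\gtrsim\mathcal L_nD^2+\sigma_*D/\sqrt n$ on some problem in $\mathcal P$.
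\item[(b)] Every $\lambda$-efficient method has error $\gtrsim(\lambda+\mathcal L_n)\sigma_*^2/(\lambda^2n)$ on some problem in $\mathcal P$.
\end{itemize}
Both statements also hold with \eqref{eq:MN} in place of \eqref{eq:RL} and $\sigma_L/\sqrt n$ in place of $\mathcal L_n$.
\begin{itemize}
\item[(c)] Let $1\le k\le n$ be an integer and $J:=4^{k+1}$. For every method there are $\kappa\in[\lambda,4^J\lambda]$ and a problem on which the error is at least $\sqrt k\,\kappa\|x^*\|^2/32>0$. The problem satisfies Assumption \ref{as:basic} with $L=\sqrt k\,\kappa$ and $\sigma(x^*)=0$, and it satisfies \eqref{eq:MN} with constant $\kappa\sqrt n$.
\item[(d)] Suppose the oracle need only be an unbiased estimator of $\nabla f$. Then every $\lambda$-efficient method has error $\gtrsim(\sigma_L/\sqrt n)^3D^2/\lambda^2$ on some convex quadratic problem that satisfies \eqref{eq:MN}, with $\sigma(x^*)=0$, $\|x^*\|=D$ and $L\le\sigma_L/\sqrt n$.
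\end{itemize}
\end{theorem}
\begin{proof}
Take $\varphi=0$ and $\xi$ uniform on $(0,1)$. In (a), (b) and (d), put $p:=1/(2n)$. The event $\mathcal E_0$ that all $n$ samples exceed $p$ has probability at least $1/2$.

Let $q$ be a nonincreasing function such that $q(\xi)$ has the given law, and put $\kappa_0:=\frac13\int_0^pq$. By \eqref{eq:quantile} in the Appendix, $\mathcal L_n/6\le\kappa_0\le\mathcal L_n$. For the versions under \eqref{eq:MN}, take instead $q=\sigma_Lp^{-1/2}\one_{(0,p]}$. Then $\kappa_0=\sigma_L\sqrt p/3$, and \eqref{eq:RL} implies \eqref{eq:MN} because $\E q^2=\sigma_L^2$.

(a) On $X=\re$, let $F_\pm(x,\xi):=\one\{\xi\le p\}q(\xi)(x\mp D)^2/6$. Both problems have $\sigma(x^*)=0$, and their optimality gaps sum to at least $\kappa_0D^2$ at every point. The method cannot distinguish them on $\mathcal E_0$, so one of its errors is at least $\kappa_0D^2/4$.

Next take $X=[-D,D]$ and $F_\pm(x,\xi):=\pm\sigma_*p^{-1/2}\one\{\xi\le p\}x$. The gaps sum to $2\sigma_*\sqrt pD$, and the same argument applies.

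(b) Put $s:=\sigma_*\sqrt p/2$, $R:=s/(2\lambda)$ and $X:=[0,R]$. For $f(x)=-sx$ with an exact oracle, efficiency gives $s\,\E(R-z)\le\lambda R^2$, that is, $\E z\ge R/2$. Now let
\[
F(x,\xi):=-sx+\one\{\xi\le p\}\big(2sx/p+q(\xi)x^2/6\big).
\]
Then $f(x)=sx+\kappa_0x^2/2$, $x^*=0$ and $\sigma(0)\le\sigma_*$. On $\mathcal E_0$ the answers are those of the exact problem. By Jensen's inequality, the error is at least $\frac12(\lambda+\kappa_0/8)R^2$, where $R^2=\sigma_*^2/(32\lambda^2n)$.

(c) Put $p:=k/n$ and $s:=\lambda\sqrt k/2$. For $1\le i\le J$, let $D_i:=4^{-i}$. Define $\psi_i$ by $\psi_i(D_i)=0$, with $\psi_i'(x)$ equal to the projection of $2(x-D_i)/D_i$ onto $[-1,1]$. On $X=\re$, take
\[
F_i(x,\xi):=(s/p)\one\{\xi\le p\}\psi_i(x).
\]
This problem has the stated properties with $x^*=D_i$ and $\kappa=4^i\lambda$. The intervals $\mathcal I_i:=(D_i/2,3D_i/2)$ are disjoint. Outside $\mathcal I_i$ we have $\psi_i'=\pm1$, and the gap is at least $sD_i/4=\sqrt k\,\kappa D_i^2/8$.

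By Markov's inequality, with probability at least $1/2$ at most $2k$ samples satisfy $\xi\le p$. Fix such a sample sequence and the internal randomness of the method. All other calls return zero. Answer the informative calls by $\pm s/p$ in every possible way. This produces a binary tree with fewer than $2^{2k+1}=J/2$ nodes, each labelled by a query point or an output.

If $\mathcal I_i$ contains no label, then the run on problem $i$ follows this tree and its output lies outside $\mathcal I_i$. This happens for at least half of the indices. Hence, for some $i$, the output misses $\mathcal I_i$ with probability at least $1/4$.

(d) Put $\kappa_0:=\sigma_L\sqrt p/3$, $s:=\kappa_0D$, $R:=s/(2\lambda)$ and $X:=[0,R]\times\re^{2n}$, with coordinate vectors $e_0,\dots,e_{2n}$. As in (b), the exact problem $f(x)=-sx_0$ forces $\E z_0\ge R/2$. For $1\le i\le2n$, define
\[
f_i(x):=\tfrac{\kappa_0}2\|x-De_i\|^2,\qquad
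\phi_i(x):=-s\min\{1,2\|x-De_i\|/D\}\,e_0.
\]
Let the oracle return $\phi_i(x)+p^{-1}\one\{\xi\le p\}(\nabla f_i(x)-\phi_i(x))$. It is unbiased, and
\[
\sigma(x)=\sqrt{(1-p)/p}\,\|\nabla f_i(x)-\phi_i(x)\|.
\]
This function vanishes at $x^*=De_i$ and is Lipschitz with constant $3\kappa_0/\sqrt p=\sigma_L$.

The $2n$ balls with centers $De_i$ and radius $D/2$ are disjoint, and the run on the exact problem queries at most $n$ of them. For every other $i$, the run on problem $i$ coincides with it on $\mathcal E_0$. The error, averaged over $i$, is therefore at least
\[
\tfrac14\cdot\tfrac{\kappa_0}2\,\E z_0^2\ge\frac{\kappa_0^3D^2}{128\lambda^2}.\qedhere
\]
\end{proof}

\begin{remark}[Sharpness]
Replacing $n$ by $10n$ changes only constants, since $\mathcal L_{10n}\ge\mathcal L_n/10$. For $\lambda\ge L/T^2$, the bound of Theorem \ref{thm:main} is of order
\[
\lambda D^2+\ell^5\kappa D^2+(\lambda+\kappa)\frac{\sigma_*^2}{\lambda^2n}.
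\]
Take $\kappa$ as in Lemma \ref{lem:modulus}(a) or (c). By Theorem \ref{thm:lower}(a),(b), a method that attains the first term must incur the other two, apart from $\ell^5$. In part (c), for large $T$ we have $\Lambda\lesssim\kappa$ and $\ell\lesssim k$, so $\ell^5$ cannot be replaced by $o(\sqrt\ell)$. We do not determine the best exponent, which lies between $1/2$ and $5$.

The first term of \eqref{eq:minimax} comes from a classical result. In high enough dimension, any method that queries exact gradients at $T$ points has error $\gtrsim LD^2/T^2$ on some unconstrained $L$-smooth convex $f$ \cite{NY,WS}. When $L\le\E\mathsf L$, the choice $F(x,\xi)=\mathsf L(\xi)f(x)/\E\mathsf L$ transfers this bound to the given law, with $\sigma(x^*)=0$. Together with Theorem \ref{thm:lower}(a) and Corollary \ref{cor:tuned}, this proves \eqref{eq:minimax}.
\end{remark}

\section*{Appendix: proofs of Lemmas \ref{lem:modulus} and \ref{lem:tik}}

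\begin{proof}[Proof of Lemma \ref{lem:modulus}]
For (a) and (b), take $\zeta_2=0$.

For (c), let $q$ be nonincreasing on $(0,1)$ and distributed as $\mathsf L$ under Lebesgue measure, and put $\tau:=\int_0^{1/n}q$. The minimum of $n$ uniform variables has density $n(1-u)^{n-1}$, so $\mathcal L_n=\int_0^1q(u)(1-u)^{n-1}\,du$. The weight $(1-u)^{n-1}$ is at most $1$, has integral $1/n$, and is at least $1/e$ on $(0,1/n)$. Hence
\begin{equation}\label{eq:quantile}
\tau/e\le\mathcal L_n\le\tau.
\end{equation}
H\"older's inequality gives $\tau\le n^{1/p-1}(\int_0^{1/n}q^p)^{1/p}$, which proves the last two assertions of the lemma.

Since $q(u)\le n\tau$ for $u\ge1/n$, we have $\E[\mathsf L\one\{\mathsf L>n\tau\}]\le\tau$. Put $Y:=\nabla F(x,\xi)-\nabla F(x^*,\xi)$. Let $\zeta_2$ be $Y\one\{\mathsf L>n\tau\}$ minus its mean, so that $\E\|\zeta_2\|\le2\tau\|x-x^*\|$. The remainder $\zeta_1$ is the noise at $x^*$ plus the centered version of $Y\one\{\mathsf L\le n\tau\}$. Inequality \eqref{eq:coco} for $F(\cdot,\xi)$ gives
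\[
\|Y\|^2\le2\mathsf L(\xi)\big[F(x,\xi)-F(x^*,\xi)-\langle\nabla F(x^*,\xi),x-x^*\rangle\big].
\]
The bracket is nonnegative and has mean $B(x)$. Thus $\E\|\zeta_1\|^2\le2\sigma_*^2+4n\tau B(x)$. Finally, $4\tau\le11\mathcal L_n$ by \eqref{eq:quantile}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tik}]
(a) The first inequality is \eqref{eq:opt}. The function $B$ is $L$-smooth, and $\|\nabla B(u)\|^2\le2LB(u)$ by \eqref{eq:coco}. Therefore
\[
B(0)\le B(u)+\|\nabla B(u)\|\|u\|+\tfrac L2\|u\|^2\le2B(u)+L\|u\|^2.
\]

(b) Comparing $x_\mu$ with $x^*$ gives $R_\mu\le D$ and $\Psi(\mu)\le\mu D^2/2$. Adding the optimality inequalities of $x_\mu$ and $x_{\mu'}$ gives $(\mu-\mu')(R_\mu^2-R_{\mu'}^2)\le0$. Moreover, $\Psi(4\mu)\le g(x_\mu)-g^*+2\mu R_\mu^2\le4\Psi(\mu)$.

(c) Since $-\mu x_\mu\in\partial g(x_\mu)$, we have $g(u)\ge g(x_\mu)+\mu R_\mu^2-s_\mu\|u\|$. Hence $\Psi(\mu)\le g(u)-g^*+s_\mu\|u\|$. Take $u=x^*$ and then $u=x_{\mu'}$.
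\end{proof}

\end{document}
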